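# Reusability of Noisy Validation Sets and its Price in Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

For classification under class-conditional label noise, we determine, up to logarithmic factors, how well a noisy validation set can select models when new candidates depend on earlier winners. This dependence is present in hyperparameter tuning and in teacher–student training. Suppose that one candidate is perfect. With $n$ validation samples, noise alone and reuse alone both allow clean error $\tilde O(1/n)$. We prove that together they do not: the optimal error is $\tilde\Theta(n^{-2/3})$ if the noise rate is unknown and $\tilde\Theta(n^{-5/6})$ if it is known. Both rates follow from one formula, which also covers the number of rounds, the noise margin, and additional clean or unlabeled samples. The lower bound holds for every selection rule, even under binary uniform noise. We further show that the penalty disappears if the validator may patch candidates together instead of selecting one.

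## 1 Introduction

When training labels are noisy, validation labels are usually noisy as well. Chen et al. (2021) gave a justification for using them anyway. Under diagonally-dominant class-conditional noise, a perfect classifier maximizes the noisy accuracy, and a holdout set estimates the noisy accuracy of any fixed classifier. They concluded that noisy validation is reliable for tuning and early stopping.

In these applications, however, the classifiers are not fixed. The next hyperparameters are chosen after seeing which model won. In the noisy best teacher and student (NTS) framework of Chen et al., the validation set selects a teacher and then judges students trained by that teacher. What we need to know is whether noisy labels can replace clean ones in such a loop.

In this paper, we show that the replacement has a polynomial cost: *under reuse, $n$ noisy validation labels of unknown noise rate are worth about $n^{2/3}$ clean ones in the worst case*. The reason is that noisy labels compare models well but do not reveal how far the leader is from perfect. A clean validator can ignore small improvements while the error is large. A noisy validator must react to each one, because it may be the last, and each reaction exposes the validation set. Theorem 1 gives matching lower and upper bounds for this effect. It also shows how much it helps to know the noise rate, to clean a few labels, or to collect unlabeled inputs.

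We then show that the cost comes from having to return one of the candidates. *A validator that may follow different candidates on different inputs can reuse noisy labels at only a logarithmic cost.* Theorem 2 constructs such a validator, with no knowledge of the noise. Our optimal selection rule uses its output as a teacher and selects a candidate that agrees with it.

## 2 Backgrounds

We follow the notation of Chen et al. (2021). The clean pair $(X,Y)$ has distribution $D$ on $\mathcal X\times\{1,\dots,K\}$. The noisy pair $(X,\tilde Y)$ has distribution $\tilde D$. The transition matrix is $T_{i,j}=\Pr[\tilde Y=j\mid Y=i]$, and the noise rate is $\varepsilon=\Pr[\tilde Y\ne Y]$.

**Assumption 1.** Given $Y$, the variables $X$ and $\tilde Y$ are independent.

**Assumption 2.** $0<\gamma\le T_{i,i}-T_{i,j}\le\kappa\gamma$ for all $i\neq j$.

**Assumption 3.** $\varepsilon\in[\bar\varepsilon-w,\bar\varepsilon]$, where $0\le w\le\bar\varepsilon\le1$.

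Assumption 2 quantifies diagonal dominance, and uniform noise satisfies it with $\kappa=1$. Assumption 3 records prior knowledge. The noise rate is known if $w=0$, and only an upper bound is known if $w=\bar\varepsilon$.

For classifiers $h,g$, let $A_{\tilde D}(h)=\Pr[h(X)=\tilde Y]$ and
$$
\mathrm{err}(h)=\Pr[h(X)\ne Y],\qquad \mathcal E(h)=1-\varepsilon-A_{\tilde D}(h),\qquad d(h,g)=\Pr[h(X)\ne g(X)].
$$
As Chen et al. observe, Assumption 1 gives $\mathcal E(h)=\sum_{i\ne j}\Pr[Y=i,h(X)=j](T_{i,i}-T_{i,j})$. Hence
$$
\gamma\,\mathrm{err}(h)\le\mathcal E(h)\le\kappa\gamma\,\mathrm{err}(h).\tag{1}
$$

The validation set consists of $N$ independent samples. Of these, $n\ge1$ carry noisy labels, $m\ge0$ others carry clean labels, and the rest are unlabeled. The basic case is $N=n$.

**Definition 1** (Validation with reuse). There are at most $k\ge2$ rounds. In round $t$, a *developer* submits a classifier $h_t$ and a *validator* returns a classifier $\hat h_t$. The developer may know the distribution, but learns about the validation set only through $\hat h_1,\dots,\hat h_{t-1}$. The validator sees the validation set and the complete functions $h_1,\dots,h_t$. Both may be randomized. A *selector* is a validator with $\hat h_t\in\{h_1,\dots,h_t\}$.

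We compare $\mathrm{err}(\hat h_t)$ with $e_t=\min_{s\le t}\mathrm{err}(h_s)$ in every round, since the developer may stop at any time. Throughout, $\delta\in(0,1/2]$, and $c,C$ denote positive universal constants.

## 3 Related works

For noisy validation, Chen et al. (2021) prove the robustness relation (1) and a Hoeffding bound for one fixed classifier. For $k$ fixed candidates, (1) and Bernstein's inequality give error $O(\kappa e_k+\ln(k/\delta)/(\gamma^2n))$. This is the usual fast rate under bounded noise (Massart and Nédélec 2006; Blanchard and Massart 2006). Zhu et al. (2024) show that ignoring the noise is nearly minimax optimal in a more general noise model. None of these results allows feedback from the validation set.

For holdout reuse, general guarantees come from differential privacy and description length (Dwork et al. 2015; Bassily et al. 2016). The closest works are the Ladder (Blum and Hardt 2015) and the Shaky Ladder (Hardt 2017). They track the best submitted score with error $\tilde O(n^{-1/3})$ and $\tilde O(n^{-2/5})$, respectively. Allouah and Duchi (2026) study leaderboards with several criteria. A score cannot in general be estimated beyond $n^{-1/2}$, so these analyses do not reach the fast rates at which clean and noisy validation separate.

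For lower bounds, we use the arcsine biases of Tardos (2008), the masking of Hardt and Ullman (2014), and the interactive tracing of Steinke and Ullman (2015). Forcing a leaderboard to keep answering by offering steady progress is an idea of Hardt (2017). These tools alone cannot give our bound, which is false for clean labels. The new ingredient is a sequence of improving classifiers, each of which is indistinguishable from a perfect one.

For upper bounds, Lemma 2 is a multiplicative Ladder. Lemma 3 is a variant of the sparse verification of Feldman and Steinke (2017), proved by the posterior argument of Jung et al. (2020). We claim no novelty for these two lemmas. Our teacher draws on patching a model over subsets (Globus-Harris, Kearns and Roth 2022), checking one sample against another (Rogers et al. 2020), per-point budgets (Kaplan, Mansour and Stemmer 2021), and empirical likelihood weights (Owen 1988).

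## 4 Main results

### 4.1 Reusing noisy labels has a polynomial price

Define
$$
W=\min\Big\{\frac1{m+1},\ \frac{w+\sqrt{\bar\varepsilon/n}}{\gamma}\Big\},\qquad
R=\frac1{1+m+\gamma^2n}+\min\Big\{\frac{\sqrt k}{N},\ \Big(\frac W{N^2}\Big)^{1/3}\Big\}.
$$
Informally, $W$ is the amount of clean error that can be mistaken for label noise. The first term of $R$ is the cost of selecting among fixed candidates, and the second is the cost of reuse.

**Theorem 1.**

*(i) Let $\mathcal X=\mathbb N$, $K=2$, $\bar\varepsilon<1/2$, $\gamma=1-2\bar\varepsilon$ and $\kappa=2$. For every selector there are a distribution with deterministic clean labels and uniform noise satisfying Assumptions 1–3, a developer, and a round $t\le k$ such that*
$$
e_t=0\qquad\text{and}\qquad \Pr\big[\mathrm{err}(\hat h_t)\ge cR\big]\ge1/3 .
$$

*(ii) For any $\mathcal X$ and $K$, there is a selector, given $k,\delta,\gamma,\kappa,\bar\varepsilon,w$, with the following property. Under Assumptions 1–3 and for every developer, with probability at least $1-\delta$,*
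$$
\mathrm{err}(\hat h_t)\le C\kappa\big(e_t+R\ln^7(kN/\delta)\big)\qquad\text{for all }t\le k .
$$

The lower bound has a perfect candidate, as in the setting of Chen et al. Therefore no multiplicative slack in front of $e_t$ can remove it. It also places no restriction on computation.

To read the formula, fix $0<\bar\varepsilon<1/2$ (except in the first row), and let $k\ge N^{2/3}$ be polynomial in $N$. Up to logarithms, the optimal errors are as follows.

| Validation data | Optimal error |
|---|---|
| $n$ labels without noise | $n^{-1}$ |
| $n$ noisy labels, known noise rate | $n^{-5/6}$ |
| $n$ noisy labels, unknown noise rate | $n^{-2/3}$ |
| unknown rate, plus $m$ clean labels, $1\le m\le n$ | $(mn^2)^{-1/3}$ |
| unknown rate, plus unlabeled inputs, $N$ in total | $n^{-1}+N^{-2/3}$ |

For fixed candidates, every entry would be $n^{-1}$. The second row shows that even knowing $T$ does not remove the price. The fourth row shows that a small clean set and a large noisy set are polynomially more useful together than either is alone. The last row shows that about $n^{3/2}$ unlabeled inputs are necessary and sufficient to restore the rate $n^{-1}$.

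### 4.2 Selection with noisy labels

The proof of Theorem 1 is in Appendix A. Here we explain where the exponents come from.

Let $b_1,b_2,\dots$ be labelings, each obtained from the next by flipping a random fraction $\rho$ of the points. Seen from $b_1,\dots,b_t$, the remaining flips are just additional label noise. The validator therefore cannot exclude that $b_t$ is the truth, and this ambiguity can last for about $W/\rho$ stages. To guarantee error below $\rho/2$, it must move to a new candidate at every stage.

At each stage, the developer offers two versions of $b_t$ that differ only on a small region of mass $\rho$. Choosing between them reveals information about the roughly $\rho N$ validation points in that region. After about $(\rho N)^2$ informative choices, the developer has located these points and makes the two versions agree on them. The validator must then guess. Solving $(\rho N)^2=\min\{k,W/\rho\}$ gives the second term of $R$.

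### 4.3 Patching with noisy labels

A selector has to accept the good and bad parts of a candidate together. A general validator can treat them separately.

**Theorem 2.** *Let $\Phi=C\ln^6(2n)\ln(kn/\delta)$. There is a deterministic validator that uses only $k$, $\delta$ and the $n$ noisy samples, with the following property. For every distribution and every developer, with probability at least $1-\delta$, the accuracy $A_{\tilde D}(\hat h_t)$ is nondecreasing in $t$, and for all $t\le k$,*
$$
A_{\tilde D}(h_t)-A_{\tilde D}(\hat h_t)\le\sqrt{\frac{\Phi\, d(h_t,\hat h_t)}n}+\frac\Phi n.\tag{2}
$$
*Under Assumptions 1 and 2, on the same event,*
$$
\mathrm{err}(\hat h_t)\le\kappa e_t+3\sqrt{\frac{\kappa e_t\Phi}{\gamma^2n}}+\frac{3\Phi}{\gamma^2n}.\tag{3}
$$

Up to logarithms, (2) is what Bernstein's inequality would give with a fresh validation set in every round. Under uniform noise, (3) has leading constant one. At constant confidence, its remainder is then optimal up to powers of $\ln n$, even for fixed candidates (Appendix A.2). For asymmetric noise, the factor $\kappa$ comes from (1).

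The validator overwrites its current classifier with the candidate on regions where the candidate is significantly better. Inputs on which the estimates need repeated correction are moved to a new level, which has its own validation samples. The accuracy that can be gained on a level is at most the mass of that level. This limits the corrections, so each level has at most half the mass of the previous one, and $O(\ln n)$ levels suffice.

## 5 Conclusion

In this paper, we determine the reliability of a reused noisy validation set. For selection, label noise has a polynomial price, governed by how well the data reveal the distance to a perfect classifier. For patching, the price is logarithmic. The results are worst-case statements, and we report no experiments. In particular, we do not claim that ordinary tuning attains the lower bound. We have not optimized the logarithms, and the best factor in front of $e_t$ in Theorem 1(ii) is not determined here.

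## References

- Allouah, Y.; Duchi, J. 2026. How reusable are benchmarks with richer feedback? arXiv:2609.32109.
- Bassily, R.; Nissim, K.; Smith, A.; Steinke, T.; Stemmer, U.; Ullman, J. 2016. Algorithmic stability for adaptive data analysis. *STOC*.
- Blanchard, G.; Massart, P. 2006. Discussion of "Local Rademacher complexities and oracle inequalities in risk minimization". *Annals of Statistics*.
- Blum, A.; Hardt, M. 2015. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*.
- Chen, P.; Ye, J.; Chen, G.; Zhao, J.; Heng, P.-A. 2021. Robustness of accuracy metric and its inspirations in learning with noisy labels. *AAAI*. arXiv:2012.04193.
- Dwork, C.; Feldman, V.; Hardt, M.; Pitassi, T.; Reingold, O.; Roth, A. 2015. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- Feldman, V.; Steinke, T. 2017. Generalization for adaptively-chosen estimators via stable median. *COLT*.
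- Globus-Harris, I.; Kearns, M.; Roth, A. 2022. An algorithmic framework for bias bounties. *FAccT*.
- Hardt, M. 2017. Climbing a shaky ladder: Better adaptive risk estimation. arXiv:1706.02733.
- Hardt, M.; Ullman, J. 2014. Preventing false discovery in interactive data analysis is hard. *FOCS*.
- Jung, C.; Ligett, K.; Neel, S.; Roth, A.; Sharifi-Malvajerdi, S.; Shenfeld, M. 2020. A new analysis of differential privacy's generalization guarantees. *ITCS*.
- Kaplan, H.; Mansour, Y.; Stemmer, U. 2021. The sparse vector technique, revisited. *COLT*.
- Massart, P.; Nédélec, É. 2006. Risk bounds for statistical learning. *Annals of Statistics*.
- Owen, A. 1988. Empirical likelihood ratio confidence intervals for a single functional. *Biometrika*.
- Rogers, R.; Roth, A.; Smith, A.; Srebro, N.; Thakkar, O.; Woodworth, B. 2020. Guaranteed validity for empirical approaches to adaptive data analysis. *AISTATS*.
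- Steinke, T.; Ullman, J. 2015. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*.
- Tardos, G. 2008. Optimal probabilistic fingerprint codes. *Journal of the ACM*.
- Zhu, Y.; Zhang, J.; Gangrade, A.; Scott, C. 2024. Label noise: Ignorance is bliss. *NeurIPS*.

## Appendix A: Proofs

Auxiliary symbols are local to each proof.

### A.1 The lower bound

**Proof (Theorem 1(i)).** Write the labels as $\pm1$. It suffices to treat the two terms of $R$ separately.

*The first term.* Take two points. One has mass $p=1/(18(1+m+\gamma^2n))$ and an unknown label, and the other has label $+1$. Use noise rate $\bar\varepsilon$ and submit the two possible labelings. The two laws of the validation set have Hellinger affinity
$$(1-p)^m\big(1-p+p\sqrt{1-\gamma^2}\big)^n\ge1-p(m+\gamma^2n)\ge17/18 .$$
Their total variation distance is thus at most $\sqrt{1-(17/18)^2}\le1/3$. Under one of them, the selector has error $p$ in round 2 with probability at least $1/3$.

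*The second term.* If $NW<1$, this term is at most $1/N$, which is at most twice the first term. So assume $NW\ge1$, and set
$$
c_0=10^{-3},\qquad r=\min\{\lfloor k/2\rfloor,\lfloor(NW)^{2/3}\rfloor\},\qquad\rho=c_0\sqrt r/N .
$$
Then $r\rho\le c_0W\le c_0$, and $\rho$ is at least $c_0/2$ times the second term. We will force error $\rho/2$.

*Step 1: a reference experiment.* Let $M$ be a large integer. All $o(1)$ terms refer to $M\to\infty$ and are uniform over the selector and the stage. Identify $[M]\times\{\pm1\}^r$ with a subset of $\mathcal X$. Independently for each $i\in[M]$, draw

- a uniform key $s(i)\in\{\pm1\}^r$;
- a Markov chain $b_1(i),\dots,b_r(i)$ that starts from a uniform sign and flips with probability $\rho$ at each step.

The input $X$ is uniform on $\{(i,s(i)):i\in[M]\}$. Its clean label is $b_r(i)$, and the noise is uniform with rate $\varepsilon_0=\bar\varepsilon-\min\{w,\gamma\}/2$. Let $O$ be the set of indices in the validation set, and let $I=\{1,\dots,\lceil\rho M\rceil\}$. For large $M$ we have $4N\le|I|\le2\rho M$.

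The developer maintains an active set, initially $I_1=I$, and scores $Q(i)$, initially zero. At stage $t=1,\dots,r$, it draws $p_t\in(-1,1)$ with density $1/(\pi\sqrt{1-p^2})$. It then draws independent signs $v_t(i)$ of mean $p_t$. In rounds $2t-1$ and $2t$ it submits $h_t^+$ and $h_t^-$, where
$$
h_t^\pm(i,x)=\begin{cases}\pm\, b_t(i)\,v_t(i)\,s_t(i)\,x_t,&i\in I_t,\\ b_t(i),&i\notin I_t.\end{cases}
$$
On the support of $X$, the first line equals $\pm b_t(i)v_t(i)$.

Put $a_t=1$ if $\hat h_{2t}=h_t^+$. Otherwise put $a_t=-1$ if $\hat h_{2t}=h_t^-$, and $a_t=0$ if neither holds. For $i\in I_t$, the developer adds $a_tz_t(i)$ to $Q(i)$, where
$$z_t(i)=\frac{v_t(i)-p_t}{\sqrt{1-p_t^2}}.$$
Given $p_t$, this variable has mean zero and variance one. Finally, $I_{t+1}=\{i\in I_t:Q(i)\le10\sqrt r\}$.

*Step 2: some stage is uninformative.* Let $\mathcal F_t$ be generated by the validation set, the chains, the selector's coins, and all variables of earlier stages. Given $\mathcal F_t$, the new candidates are determined by the products $v_t(i)s_t(i)$, $i\in I_t$. For $i\notin O$ these products are independent uniform signs, independent of $(p_t,v_t)$. Hence
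$$
\mathbb E[a_t\mid\mathcal F_t,p_t,v_t]=f_t\big((v_t(i))_{i\in I_t\cap O}\big)
$$
for an $\mathcal F_t$-measurable function $f_t$ with values in $[-1,1]$.

For $i\in I\setminus O$, it follows that $Q(i)$ is a martingale whose increments have second moment at most one. By Chebyshev's inequality, $i$ is removed with probability at most $1/100$. By Markov's inequality, more than $|I|/4$ such indices are removed with probability at most $0.04$. Since $|O|\le|I|/4$,
$$
\Pr\big[\,|I_t|\ge\rho M/2\text{ for all }t\,\big]\ge0.96.\tag{4}
$$

For $i\in I\cap O$, the final score is at most $10\sqrt r+(\sum_tz_t(i)^2)^{1/2}$. Its expectation given $\mathcal F_1$ is at most $11\sqrt r$. As $\mathbb E|I\cap O|\le2\rho N$,
$$
\mathbb E\sum_{i\in I\cap O}Q(i)\le22\rho N\sqrt r=22c_0r.\tag{5}
$$

Let $F_t(p)$ be the mean of $f_t$ under independent signs of mean $p$. It is a polynomial in $p$. Differentiating $\prod_i(1+pv_i)/2$ gives
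$$\mathbb E\Big[a_t\sum_{i\in I_t\cap O}z_t(i)\,\Big|\,\mathcal F_t,p_t=p\Big]=\sqrt{1-p^2}\,F_t'(p).$$
Integrating against the density of $p_t$, the left side of (5) equals $\pi^{-1}\sum_t\mathbb E[F_t(1)-F_t(-1)]$. Thus some deterministic stage $u$ satisfies
$$\mathbb E[F_u(1)-F_u(-1)]\le22\pi c_0<0.07 .$$

*Step 3: stopping at that stage.* Modify the developer as follows. At stage $u$ it draws a uniform sign $\sigma$, uses $v_u(i)=\sigma$ for every $i$, and then stops. The products $v_u(i)s_u(i)$ for $i\notin O$ are still independent uniform signs, independent of $\sigma$. Hence
$$\mathbb E[a_u\sigma]=\tfrac12\mathbb E[F_u(1)-F_u(-1)]<0.035,$$
and so $\Pr[a_u\ne\sigma]\ge0.48$.

Measure errors against the labeling $b_u$.

- The candidate $h_u^\sigma$ has error zero.
- The candidate $h_u^{-\sigma}$ has error $|I_u|/M$.
- A candidate from a stage $t<u$ equals $b_t$ outside $I$, and $\Pr[b_t(i)\ne b_u(i)]\ge\rho$. By the law of large numbers, all such candidates have error at least $\rho/2$ with probability $1-o(1)$.

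Together with (4), this shows that $\hat h_{2u}$ has error at least $\rho/2$ against $b_u$ with probability at least $0.44-o(1)$.

*Step 4: making $b_u$ the truth.* We change the experiment three times.

First, replace the $m$ clean validation labels by their values under $b_u$. This changes the sample with probability at most $mr\rho\le c_0$.

Second, write each noisy label as $b_u(i)\xi$. If the sampled indices are distinct, the signs $\xi$ are i.i.d. and independent of the indices, the keys and $b_1,\dots,b_u$. Their flip probability is
$$
\varepsilon'=\varepsilon_0+(1-2\varepsilon_0)\Pr[b_u(1)\ne b_r(1)]\in[\varepsilon_0,\ \varepsilon_0+2c_0\gamma W].
$$
Indices repeat with probability $o(1)$. At this cost, we may generate the noisy labels from $b_u$ by independent flips of rate $\varepsilon'$.

Third, if $\varepsilon'>\bar\varepsilon$, replace it by $\bar\varepsilon$. Since $\gamma W\le\min\{w,\gamma\}+\sqrt{\bar\varepsilon/n}$, we have $\varepsilon'-\bar\varepsilon\le2c_0\sqrt{\bar\varepsilon/n}$. Here $\bar\varepsilon>0$ because $W>0$. The Kullback–Leibler divergence between the two laws of the flips is at most
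$$n(\varepsilon'-\bar\varepsilon)^2/(\bar\varepsilon(1-\bar\varepsilon))\le8c_0^2.$$
By Pinsker's inequality, this change costs at most $2c_0$.

The clean labeling is now $b_u$ and the noise rate lies in $[\varepsilon_0,\bar\varepsilon]$. The margin therefore lies in $[\gamma,2\gamma]$, and Assumptions 1–3 hold. We have $e_{2u}=0$, while the error is at least $\rho/2$ with probability at least $0.44-3c_0-o(1)>1/3$. Averaging lets us fix the keys and $b_1,\dots,b_u$, which gives the required distribution and developer. ∎

### A.2 The patched teacher

**Lemma 1.** *Let $q=\lceil\log_2n\rceil+2$. Let $\Theta\subset(0,1]$ be nonempty with at most $q$ elements, and let $g_0$ be a fixed classifier. There is a deterministic validator using $n$ noisy samples whose outputs $g_t$ satisfy the following with probability at least $1-\delta$. For all $t\le k$ and $\theta\in\Theta$,*
$$
A_{\tilde D}(g_t)-A_{\tilde D}(g_{t-1})\ge\tfrac15(\min\Theta)\,d(g_t,g_{t-1}),\tag{6}
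$$
$$
A_{\tilde D}(h_t)-A_{\tilde D}(g_t)\le\theta\,d(h_t,g_t)+\frac{Cq^6\ln(kn/\delta)}{\theta n}.\tag{7}
$$

**Proof.** Fix the developer's coins. Inequality (7) is trivial for $\theta<1/n$, so discard such values. If none remain, or if $n<q^2(q+1)$, always returning $g_0$ works. Write $Pf$ for expectation under $\tilde D$, and identify a set $S\subset\mathcal X$ with its indicator.

*The procedure.* We maintain a classifier $g$, initially $g_0$. Each input has a *level* in $\{0,\dots,q\}$ and a *wear*, both initially zero.

For every level $\ell<q$ and every $\theta\in\Theta$, we reserve a *tower* of blocks $0,\dots,q$. All blocks are disjoint, and each holds $n_0=\lfloor n/(q^2(q+1))\rfloor$ samples. Within a tower, block $j$ has empirical mean $P_j$ and a function $F_j(x,y)$, initially zero. Define
$$
\mu_jf=P_j\frac f{1+F_j},\qquad\lambda=\frac\theta{100q},\qquad b=\frac H{\lambda n_0},
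$$
where $H=\ln(4q^3B/\delta)$ and $B=30qn(k+n)(4q+1)$.

A *test* of a candidate $h$ by this tower repeats the following step. Set
$$
S=\{x:\ x\text{ has level }\ell,\ h(x)\ne g(x)\},\qquad\phi(x,y)=\mathbf 1_S(x)\big(\mathbf 1[h(x)=y]-\mathbf 1[g(x)=y]\big).
$$
For $0\le i<q$ and $f\in\{\pm\phi,\pm\mathbf 1_S\}$, check whether
$$
\mu_if-\mu_{i+1}f\le4\lambda(\mu_iS+\mu_{i+1}S)+5b.\tag{8}
$$

- If (8) fails, take the largest failing $i$ and its first failing $f$, and make a *correction at $i$*. Add $\lambda f$ to $F_i$, subtract $\lambda f/2$ from $F_{i+1}$, and add $\lambda$ to the wear of every $x\in S$. An input whose wear is now at least $1/4$ moves up one level, with its wear reset to zero.
- Otherwise the test ends. It *accepts* if $\mu_0\phi>40q(\lambda\mu_0S+b)$, in which case $g$ is overwritten by $h$ on $S$. If not, it *rejects*.

A *sweep* runs through $\theta\in\Theta$ and, for each $\theta$, tests the levels in increasing order. In round $t$, we repeat sweeps on $h_t$ until one has no acceptance, and return $g_t=g$. If $n$ acceptances ever occur in total, we stop testing and freeze $g$.

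A test takes at most $30qn$ steps, because $\lceil1/(4\lambda)\rceil$ corrections empty $S$. A tower runs at most $k+n$ tests. The wear rule and the form of the corrections ensure that, pointwise,
$$
|F_j|\le\tfrac12,\qquad\sum_j2^jF_j=0.\tag{9}
$$

*Step 1: concentration.* Fix a tower and a block $j$. Condition on the other towers and on the blocks below $j$. The *record* of block $j$ lists the step number and type of every correction so far at an index $i\ge j-1$. For $j=0$, it also lists the acceptances. Each entry has at most $B$ possible values.

The record determines the run without looking at blocks $j,\dots,q$. At a listed step, follow the record. At an unlisted step, treat (8) as satisfied for $i\ge j-1$. The outcome then depends only on blocks below $j$, and for $j=0$ it is a rejection. Thus each possible record defines a function $F_j$, bounded by $1/2$, that does not depend on block $j$.

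For a fixed such $F$, the product of $1+F$ over the block has expectation $(1+PF)^{n_0}\le e^{n_0PF}$. Apply Markov's inequality and sum over nonempty records. Except with probability $\sum_{a\ge1}B^ae^{-aH}\le2Be^{-H}$, at all times
$$
P_j\ln(1+F_j)\le PF_j+\lambda b\cdot(\text{length of the record}).\tag{10}
$$
For the empty record, (10) holds because $F_j=0$.

For $j=q$, consider also the run defined by the empty record. Its sets and functions do not depend on block $q$. For $|f|\le\mathbf 1_S$ we have $Pe^{\lambda(f-Pf)}\le e^{\lambda^2PS}$. So, except with probability $Be^{-H}$, every step of this run satisfies
$$
|P_qf-Pf|\le\Delta:=\lambda PS+b\qquad\text{for }f\in\{\phi,\mathbf 1_S\}.\tag{11}
$$
Over all towers and blocks, the failure probability is at most $q^2(2q+3)Be^{-H}\le\delta$. We assume from now on that no failure occurs.

*Step 2: corrections are rare.* For a tower, let $\Psi=\sum_j2^jP_j\ln(1+F_j)$, which starts at zero. If $z$ and $z+a$ lie in $[-1/2,1/2]$, then
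$$\ln(1+z+a)\ge\ln(1+z)+\frac a{1+z}-2a^2.$$
Also $P_jS\le\frac32\mu_jS$. A correction at $i$ therefore increases $\Psi$ by at least
$$
2^i\lambda\big[\mu_if-\mu_{i+1}f-3\lambda(\mu_iS+\mu_{i+1}S)\big]\ge2^i\lambda\,(\lambda\mu_{i+1}S+5b).
$$
Suppose the tower has made $M$ acceptances and $M_i$ corrections at $i$. Multiply (10) by $2^j$ and sum over $j$. By (9) the population terms cancel, leaving $\Psi\le\lambda b\,(M+4\sum_i2^iM_i)$. Hence, at all times,
$$
\sum_{\text{corrections}}2^i(\lambda\mu_{i+1}S+b)\le bM,\tag{12}
$$
where each term is evaluated just before its correction.

Since $M\le n<2^{q-1}$, no correction is ever made at $q-1$. The record of block $q$ stays empty. Thus $\mu_q=P_q$, and (11) applies to the actual run.

*Step 3: tests are accurate.* Consider a step at which (8) holds for all $i\ge j$. Let $E$ be the maximum of $|\mu_if-Pf|$ over $i\ge j$ and $f\in\{\phi,\mathbf 1_S\}$. Summing (8) and using (11) gives $E\le\Delta+q(8\Delta+8\lambda E)$. As $q\lambda\le1/100$,
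$$
E\le10q\Delta,\qquad|\lambda\mu_jS+b-\Delta|\le\Delta/10.\tag{13}
$$
At the end of a test this holds with $j=0$. Consequently,
$$
\text{acceptance implies }P\phi\ge20q\Delta,\qquad\text{rejection implies }P\phi\le100q\Delta.\tag{14}
$$
An acceptance raises $A_{\tilde D}(g)$ by $P\phi\ge\theta PS/5+20qb$. This proves (6). Each gain exceeds $1/n$, so the limit of $n$ acceptances is never reached.

*Step 4: few inputs move up.* Let $U_\ell$ be the set of inputs that ever reach level $\ell$. We always correct the largest failing index, so (13) holds with $j=i+1$ just before a correction at $i$. By (12) and (14), each tower satisfies
$$
\sum_{\text{corrections}}\lambda PS\le2bM\le\frac18\sum_{\text{acceptances}}P\phi .
$$
Sum this over the towers of level $\ell$. The left side becomes the expected wear collected at that level, which is at least $PU_{\ell+1}/4$. While $x$ has level $\ell$, only these towers change $g(x)$. Their accepted functions $\phi$ therefore telescope to at most $\mathbf 1_{U_\ell}$, and the right side is at most $PU_\ell/8$. Thus $PU_{\ell+1}\le PU_\ell/2$, and $PU_q\le1/n$.

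*Step 5: the last sweep.* Fix $\theta$ and consider the last sweep of round $t$. The final sets $S$ of its $q$ tests are disjoint subsets of $\{h_t\ne g_t\}$, and they cover this set outside $U_q$. All these tests reject. By (14),
$$A_{\tilde D}(h_t)-A_{\tilde D}(g_t)\le\theta\,d(h_t,g_t)+100q^2b+1/n.$$
Substituting $b$ and $n_0$ gives (7). ∎

**Proof (Theorem 2).** Apply Lemma 1 with a constant $g_0$ and $\Theta=\{2^{-j}:0\le j<q\}$, and return $\hat h_t=g_t$. Monotonicity follows from (6).

Write the right side of (7) as $\theta d+\nu_0/\theta$, where $\nu_0\ge1/n$. The grid contains a value within a factor two of $\min\{1,\sqrt{\nu_0/d}\}$. This gives the bound $O(\sqrt{\nu_0d}+\nu_0)$, which is (2).

For (3), choose $s\le t$ with $\mathrm{err}(h_s)=e_t$. Put $x=\mathcal E(g_s)$, $y=\mathcal E(h_s)$ and $\nu=\Phi/(\gamma n)$. By (1), $d(h_s,g_s)\le(x+y)/\gamma$. If $x>y$, then (2) gives
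$$x-y\le\sqrt{\nu(x+y)}+\nu\le\tfrac12(x-y)+\sqrt{2\nu y}+\tfrac32\nu .$$
In either case, $\mathcal E(g_t)\le x\le y+3\sqrt{\nu y}+3\nu$. Applying (1) again gives (3). ∎

*Optimality of (3).* We include the standard hypercube argument. Take binary uniform noise with margin $\gamma\le1/2$. Let $J=\lfloor\log_2k\rfloor$ and $x=J/(6\gamma^2n)$. Let $e\ge0$ satisfy $p:=e+x\le1$, and put $\tau=\sqrt{x/p}$.

Give each of $J$ points mass $p/J$ and clean label mean $\sigma_i\tau$, with independent uniform signs $\sigma_i$. Put the remaining mass on a point labeled $+1$. Submit all $2^J$ labelings of the $J$ points. The best has error $p(1-\tau)/2\le e$.

Flipping one $\sigma_i$ changes the law of the $n$ noisy samples by divergence at most $3n(p/J)\gamma^2\tau^2=1/2$. By Pinsker's inequality, any validator misses each sign with probability at least $1/4$. Its expected excess error is thus at least $p\tau/4=\sqrt{x(e+x)}/4$, which is of order $\sqrt{e\ln k/(\gamma^2n)}+\ln k/(\gamma^2n)$.

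### A.3 The optimal selector

The first lemma brings the error down to the level that can be mistaken for noise. It also applies to clean labels, with $T=I$, $\bar\varepsilon=w=0$ and $\mathcal E=\mathrm{err}$.

**Lemma 2.** *Under Assumptions 1–3, given $n'\ge1$ noisy samples, let*
$$H=\ln\big(2(k+1)^{1+\log_2n'}/\delta\big),\qquad\beta=w+\sqrt{2\bar\varepsilon H/n'}+3H/n'.$$
*There is a selector, which may stop after some round $\tau$, such that the following holds with probability at least $1-\delta$. In every round $t$ that it runs, $\mathcal E(\hat h_t)\le6\min_{s\le t}\mathcal E(h_s)$. If it stops, then $\mathcal E(\hat h_\tau)\le20\beta$.*

**Proof.** Let $\widehat{\mathcal E}(h)$ be the empirical noisy error minus $\bar\varepsilon$. Start with $\hat h=h_1$. In later rounds, replace $\hat h$ by $h_t$ if $\widehat{\mathcal E}(h_t)\le\widehat{\mathcal E}(\hat h)/2$. Stop after the first round in which $\widehat{\mathcal E}(\hat h)\le12\beta$.

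Fix the developer's coins. A candidate is determined by its round and by the times of earlier replacements, of which there are at most $\log_2n'$. So at most $(k+1)^{1+\log_2n'}$ candidates can arise. The noisy error of $h$ is at most $\bar\varepsilon+\mathcal E(h)$. By Bernstein's inequality, with probability at least $1-\delta$ they all satisfy
$$
|\widehat{\mathcal E}(h)-\mathcal E(h)|\le w+\sqrt{2(\bar\varepsilon+\mathcal E(h))H/n'}+H/n'\le\mathcal E(h)/3+\beta .
$$
If $s\le t$ and $h_s\ne\hat h_t$, then $h_s$ was rejected or replaced. In both cases $\widehat{\mathcal E}(h_s)>6\beta$ and $\widehat{\mathcal E}(\hat h_t)\le2\widehat{\mathcal E}(h_s)$. It follows that $\mathcal E(h_s)\ge\frac58\widehat{\mathcal E}(h_s)$ and $\mathcal E(\hat h_t)\le\frac{13}4\widehat{\mathcal E}(h_s)$, which gives the factor 6. On stopping, $\mathcal E(\hat h_\tau)\le\frac32\cdot13\beta\le20\beta$. ∎

**Lemma 3.** *Given $N'$ independent inputs with law $P$, there is a randomized procedure that answers up to $J$ adaptively chosen functions $\psi:\mathcal X\to[-1,1]$ by yes or no, and halts after $L\ge1$ yeses. With probability at least $1-\delta$, every answer satisfies*
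$$
\text{yes}\ \Rightarrow\ P\psi\ge a-\tfrac13P|\psi|,\qquad\text{no}\ \Rightarrow\ P\psi\le3a+\tfrac13P|\psi|,
$$
*where $a$ is a fixed number with $\sqrt L/N'\le a\le C\sqrt L\,\ln^2(JN'/\delta)/N'$.*

**Proof.** Set
$$s=1+4\ln(8N'/\delta),\quad\eta=\frac1{8s\sqrt L},\quad v=\ln(2J/\delta),\quad a=\frac{(v+1)/\eta+1}{N'}.$$
Let $G=\sum_i\psi(X_i)-2aN'$, and answer yes with probability $1/(1+e^{-\eta G})$. We may assume that the questions are a deterministic function of earlier answers. Let $\omega$ be the sequence of all answers.

*Stability.* Fix two samples that differ in one input. Let $Z$ be the likelihood ratio of $\omega$ under the second sample to that under the first. At one question the log-odds differ by some $z$ with $|z|\le2\eta$. If $p$ is the probability of yes under the first sample and $A\in\{0,1\}$ indicates yes, this question contributes the factor $e^{zA}/(1+p(e^z-1))$ to $Z$.

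Let $\alpha=\pm s$ and $x=\alpha z$, so that $|x|\le1/(4\sqrt L)$. Then
$$1+\alpha(e^z-1)\ge1+x-x^2\ge e^{x-3x^2}\ge e^{x-3/(16L)}.$$
By Bernoulli's inequality,
$$(1+p(e^z-1))^\alpha\ge1-p+p\,e^{x-3/(16L)}.$$
So the running value of $Z^\alpha$, multiplied by $e^{-3/(16L)}$ for each yes, is a supermartingale under the first sample. There are at most $L$ yeses, and hence $\mathbb EZ^{\pm s}\le2$. This yields
$$
\mathbb E(|Z-1|-\tfrac13)_+\le(3/4)^{s-1}\,\mathbb EZ^s+(2/3)^s\,\mathbb EZ^{-s}\le\frac\delta{2N'}.\tag{15}
$$

*The posterior.* By symmetry, every $X_i$ given $\omega$ has density $\varrho_\omega(x)=\Pr[\omega\mid X_1=x]/\Pr[\omega]$ with respect to $P$. The function $(y,y')\mapsto(|y'-y|-y/3)_+$ is convex. Apply it to the probabilities of $\omega$ under $(X_1,X_2,\dots)$ and $(x,X_2,\dots)$. Jensen's inequality and (15) give
$$\mathbb E\,P(|\varrho_\omega-1|-\tfrac13)_+\le\frac{\delta}{2N'}.$$
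By Markov's inequality, with probability at least $1-\delta/2$, all questions satisfy
$$
\big|\mathbb E[G\mid\omega]/N'+2a-P\psi\big|\le\tfrac13P|\psi|+1/N'.\tag{16}
$$

*Accuracy on the sample.* Define the overshoot of a question as $(-G-v/\eta)_+$ after a yes and $(G-v/\eta)_+$ after a no. Its expectation is at most $\sup_{y\ge0}ye^{-v-\eta y}\le e^{-v}/\eta$. With probability at least $1-\delta/2$, the conditional expectation of the total overshoot given $\omega$ is therefore at most $1/\eta$. On this event, a yes implies $\mathbb E[G\mid\omega]\ge-(v+1)/\eta$, and a no implies $\mathbb E[G\mid\omega]\le(v+1)/\eta$. Combining these bounds with (16) proves the lemma. ∎

**Proof (Theorem 1(ii)).** Let $\Lambda=\ln(kN/\delta)$. If $m\ge\max\{1,\gamma^2n\}$, run Lemma 2 on the clean labels, and keep its last output once it stops. The error is at most $6e_t+C\Lambda^2/m$, as required. Otherwise, if $\gamma^2n<6$, then $R\ge1/13$ and the claim is trivial. So assume $\gamma^2n\ge\max\{6,m\}$. In particular, $1/(\gamma^2n)\le3R$.

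We use three procedures on disjoint data, each with failure probability $\delta/3$. The warm-up gets the clean samples and $\lfloor n/3\rfloor$ noisy ones. The teacher gets another $\lfloor n/3\rfloor$ noisy samples. The student gets the remaining $N'\ge N/6$ inputs. Each lemma is applied conditionally on the data and coins of the other two procedures, which then act as part of the developer. We work on the event that all three succeed.

*Warm-up.* If $W<1/(m+1)$, run Lemma 2 on the noisy samples. Otherwise run it on the clean samples or, if $m=0$, return $h_1$ and stop. By (1), the outputs have error at most $6\kappa e_t$. If the warm-up stops at round $\tau$, then in all cases
$$
\mathcal E(\hat h_\tau)\le6\kappa\gamma e_\tau,\qquad\mathcal E(\hat h_\tau)\le\gamma V,\qquad\text{where }V=C\kappa\Lambda^2\Big(W+\frac1{\gamma n}\Big).\tag{17}
$$

*Teacher.* Run Lemma 1 on the later candidates, with $\Theta=\{\gamma/4\}$ and starting from $g_\tau=\hat h_\tau$. For $s>\tau$, (1) and (7) give
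$$\mathcal E(g_s)-\mathcal E(h_s)\le\tfrac14\big(\mathcal E(g_s)+\mathcal E(h_s)\big)+\frac{C\Lambda^7}{\gamma n}.$$
Since $\mathcal E(g_t)$ is nonnegative and nonincreasing, this inequality, (6) and (17) imply
$$
\mathrm{err}(g_t)\le6\kappa e_t+\frac{C\Lambda^7}{\gamma^2n},\qquad\sum_{t>\tau}d(g_t,g_{t-1})\le20V.\tag{18}
$$

*Student.* Keep a selected candidate $\hat h$, initially $\hat h_\tau$. Use Lemma 3 with
$$J=k^2,\qquad L=1+\big\lfloor\min\{k\log_2N,\ (20VN)^{2/3}\}\big\rfloor.$$
In round $t>\tau$, after computing $g_t$, ask for $s=1,\dots,t$ the question
$$\psi=\tfrac14\mathbf 1[\hat h\ne g_t]-\mathbf 1[h_s\ne g_t].$$
On a yes, switch $\hat h$ to $h_s$. After these questions, return $\hat h_t=\hat h$. Lemma 3 gives
$$
\text{yes}\Rightarrow d(\hat h,g_t)\ge2d(h_s,g_t)+3a,\qquad\text{no}\Rightarrow d(\hat h,g_t)\le8d(h_s,g_t)+18a.\tag{19}
$$

We check that the limit of $L$ switches is never reached. A switch at least halves the distance to the teacher, and requires this distance to be at least $3/N$. So each round has at most $\log_2N$ switches. Moreover, the distance starts at zero, decreases by at least $a$ at each switch, and increases by at most $20V$ in total, by (18). Thus $L$ switches would imply both $L\le k\log_2N$ and $L^{3/2}/N\le La\le20V$. This contradicts the choice of $L$.

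Within a round the distance only decreases, so (19) gives $d(\hat h_t,g_t)\le8\min_{s\le t}d(h_s,g_t)+18a$. By the triangle inequality,
$$
\mathrm{err}(\hat h_t)\le9\,\mathrm{err}(g_t)+8e_t+18a .
$$
Both $1/N$ and $(\gamma nN^2)^{-1/3}$ are at most $1/(\gamma^2n)$. Hence $a\le C\Lambda^2\sqrt L/N\le C\kappa\Lambda^3R$. Together with (18), this proves the claim. ∎
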